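# On the Soft Switching of Electromechanical Devices Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relays and solenoid valves snap between the ends of their stroke, and soft-landing methods usually rely on measurements or on a calibrated model. This paper proves that neither is needed in a lumped model with saturation, flux fringing, viscous damping, and dissipative bounces, but without magnetic hysteresis or dry friction. Suppose that the flux balancing the spring has negative slope along the stroke, as it does in the standard models. Then a square wave of large amplitude $U$ and slowly growing pulse width closes the device at speed $O(1/U)$, impacts included. Converse results are proved for travel that tolerates exponentially small disturbances. If the slope is positive somewhere, no voltage makes such travel arbitrarily slow. Past the pull-in point, a single polarity cannot do so either, and the order $1/U$ is optimal. For the standard models with at least critical damping, the square wave also attains the best possible constant on an explicit part of the stroke.

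## I. Introduction

Electromagnetic relays and solenoid valves switch by losing stability. Once the coil voltage crosses a threshold, the armature accelerates until it hits a stop, which causes noise, wear, and contact bounce. Ramirez-Laboreo, Sagues, Moya-Lasheras, and Serrano-Seco [1] explained this behavior through the equilibria of a hybrid model under constant voltage. They found that the interior equilibria below a pull-in position $z_\mathrm b$ are unstable, and concluded that feedback is needed to hold the armature there.

Much work has gone into avoiding the impact. The proposals include feedback from estimated position [2], model-based trajectory design [3], and learning over repeated operations [4]. All of them use information about the individual device.

A different line of work uses the source itself to weaken the instability. It is classical that an electromagnet fed with alternating voltage carries a flux almost independent of its air gap [5], and our construction rests on this fact. Charge control [6] and resonant circuits [7] extend the travel of electrostatic actuators. More generally, stabilization by oscillating inputs is the subject of vibrational control [8], and its least cost has been determined for a linear oscillator with modulated stiffness [9]. To our knowledge, these works give neither a guarantee for a whole switching operation with impacts nor limits valid for every voltage signal.

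In this paper we determine when the snap can be removed without feedback, and how much voltage this takes. Let $S(z)$ be the spring force at gap $z$, and let $\phi_\mathrm e(z)$ be the flux that balances it. For the model of Section II, there are three main results.

1. If $\phi_\mathrm e'<0$ on the stroke, a square wave of large amplitude $U$ holds any position to within $O(1/U)$. An explicit sweep of its pulse width closes the device at speed $O(1/U)$. The pulse widths contain no device parameter (Theorems 2 and 3).
2. Arbitrarily slow travel that tolerates exponentially small disturbances is impossible wherever $\phi_\mathrm e'>0$. Past pull-in, it requires both polarities and a voltage at least inversely proportional to the speed (Theorem 1).
3. Consider the models of [1] with at least critical damping, $N$ coil turns, and armature mass $m$. Near each position satisfying the explicit condition (5), the least peak speed that tolerates velocity disturbances of size $U^{-2}$ is asymptotically
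$$\frac{\Gamma(z)}U,\qquad \Gamma(z)=\frac{2N\phi_\mathrm e(z)S(z)}{3m}.$$
The sweep attains this value, so exact knowledge of the device gives no advantage at leading order (Corollary 1).

## II. Modeling

### A. Free motion dynamics

Let $z\in[z_1,z_2]$ be the gap, $v=\dot z$ the velocity, $\phi$ the flux, and $u$ a locally bounded measurable voltage. Between the stops,
$$m\dot v=S(z)-cv-\gamma(z)\phi^2,\qquad \gamma=G'/2,\tag{1}$$
$$N\dot\phi=u-r\,[h(\phi)+G(z)\phi],\qquad r=R/N.\tag{2}$$
The constants $m$, $N$, the damping $c$, and the resistance $R$ are positive. The spring force $S$ and the gap reluctance $G$ are smooth, with $S>0$, $G\ge0$, and $G'>0$. A nonlinear $G$ accounts for fringing. The core characteristic $h$ is odd and $C^1$ on $(-\phi_\mathrm{sat},\phi_\mathrm{sat})$, with $h'\ge h_0>0$ and $h(\phi)\to\infty$ as $\phi\to\phi_\mathrm{sat}\le\infty$.

The equilibrium flux and voltage at $z$ are
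$$\phi_\mathrm e=\sqrt w,\qquad w=S/\gamma,\qquad u_\mathrm e=r\,[h(\phi_\mathrm e)+G\phi_\mathrm e],$$
and we assume that $\phi_\mathrm e<\phi_\mathrm{sat}$. A position is *past pull-in* if $u_\mathrm e'(z)>0$. The stiffness at constant flux is $\kappa=-\gamma w'$.

The *standard models* are those of [1], with viscous damping and $z_2<z_\mathrm s$:
$$S=k_\mathrm s(z_\mathrm s-z),\qquad G=\mathcal R_{g0}+k_{\mathcal R}z,\qquad h=\frac{\mathcal R_{c0}\,\phi}{1-|\phi|/\phi_\mathrm{sat}}.\tag{3}$$
Their total reluctance is $\mathcal R(z,\phi)=h(\phi)/\phi+G(z)$, and the basic model has $\phi_\mathrm{sat}=\infty$. Since $\kappa=k_\mathrm s$, they always satisfy $\phi_\mathrm e'<0$.

### B. Dynamics with mechanical stops

We describe contact by a reaction measure, as in [10]. A *motion* satisfies (2), stays in $[z_1,z_2]$, and has a velocity of locally bounded variation with
$$m\,dv=(S-cv-\gamma\phi^2)\,dt+d\Lambda.\tag{4}$$
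The measure $d\Lambda$ is carried by the contact times. It is nonnegative at $z_1$ and nonpositive at $z_2$. At each contact time, $v^+=-ev^-$ for some $e\in[0,\bar e]$, where $\bar e<1$ is fixed. This covers the inelastic automaton of [1] as well as accumulating bounces. A motion starts *from rest* if $(z,v,\phi)(0)=(z_2,0,0)$.

Motions exist for every voltage. To see this, freeze the force on each step of a time grid, solve the resulting bouncing-ball problem with $e=\bar e$, and then solve (2). The velocities have locally uniformly bounded variation, so Helly's theorem gives a limit satisfying (2) and (4) as the grid is refined. The limit inherits the impact law, because the first impact in a short window multiplies the speed by $\bar e$ and later impacts never increase it. Uniqueness is not needed below.

Units are fixed throughout. The letter $C$ denotes positive constants that may change from line to line.

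## III. Analysis in continuous mode

This section establishes what no voltage can achieve. The device is known exactly, and the only uncertainty is one *kick*, that is, an instantaneous change of velocity during flight.

Fix $J=[z_0-\rho,z_0+\rho]\subset(z_1,z_2)$. A voltage is *$(V,\delta)$-gentle on $J$* if some motion from rest reaches $z_0$ at a time $t_0$ and has the following property. For every kick $d\in[0,\delta]$ applied at $t_0$, with the voltage unchanged, $|v|\le V$ at all times spent in $J$ up to the first exit after $t_0$.

**Theorem 1.** *Let $u_\mathrm e'(z_0)>0$. There are $\mu,V_0>0$ such that, if $0<V\le V_0$ and $u$ is $(V,e^{-\mu/V})$-gentle on $J$, then:*

*(a) $\phi_\mathrm e'(z_0)\le0$;*

*(b) $u$ takes both signs;*

*(c) $\sup|u|\ge\mu/V$.*

*(d) Suppose in addition that the model is standard, that $c^2\ge4mk_\mathrm s$, and that $\phi_0=\phi_\mathrm e(z_0)$ satisfies*
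$$\sqrt3\,\phi_0<\phi_\mathrm{sat},\qquad \mathcal R(z_0,\sqrt3\,\phi_0)<\tfrac32k_{\mathcal R}(z_\mathrm s-z_0).\tag{5}$$
*Then, for each $\nu\in(0,1)$, the constants $\mu,V_0$ can be chosen so that $\sup|u|\ge\nu\,\Gamma(z_0)/V$.*

Note that $\phi_\mathrm e'>0$ implies $u_\mathrm e'>0$. Thus (a) applies at every interior position where the equilibrium flux has positive slope.

### A. Sensitivity to a kick

Gentleness is preserved when $J$ shrinks. We may therefore choose $\rho$, then $\mu$, and finally $V_0$ as small as needed. Put $t_0=0$, $\phi_0=\phi_\mathrm e(z_0)$, $\delta=e^{-\mu/V}$, and $T=\rho/(2V)$. We assume that $V\le\rho/2$ and $\delta\le\rho V$.

All the kicked motions stay in $J$ for $|t|\le2T$. Divide (1) by $\gamma(z)$ and integrate by parts. For every interval $I$ in this window, we obtain
$$\Big|\int_I(\phi^2-\phi_0^2)\,dt\Big|\le\frac{2mV}{\gamma(z_0)}(1+C\rho)+C\rho|I|.\tag{6}$$

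The sensitivities $\xi=\partial z/\partial d$ and $\eta=-\partial\phi/\partial d$ satisfy
$$m\ddot\xi+c\dot\xi+k\xi=b\eta,\qquad \tau\dot\eta=-a\eta+b\xi,\qquad(\xi,\dot\xi,\eta)(0)=(0,1,0),\tag{7}$$
where
$$\tau=N/r,\qquad k=-S'+\gamma'\phi^2,\qquad a=h'(\phi)+G,\qquad b=G'\phi.$$

We will show that the failure of any conclusion of the theorem implies
$$\xi(T)\ge C^{-1}e^{\lambda T}\qquad\text{for all }d\in[0,\delta],\tag{8}$$
with $C,\lambda>0$ independent of $u$, $d$, and the small parameters $\mu,V$. This proves the theorem. Indeed, take $\mu\le\lambda\rho/4$ and integrate (8) over $d$. Two positions in $J$ then differ by at least $C^{-1}e^{\lambda\rho/(4V)}$, which is impossible for small $V$.

### B. Arbitrary voltages

*Proof of (a).* Suppose that $\kappa<0$ on $J$. Equation (1) gives
$$k=\kappa(z)-(\gamma'/\gamma)(cv+m\dot v).$$
The acceleration is eliminated by setting $p=m[\dot\xi-(\gamma'/\gamma)v\xi]$, for which
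$$\dot p=-c\dot\xi-\kappa\xi+b\eta+O(V)(|\xi|+|\dot\xi|).\tag{9}$$
Consider the function of Chetaev type
$$Q=p\xi+\tfrac12c\xi^2-\tfrac12\tau\eta^2.$$
The coupling $b$ cancels in its derivative. With $X^2=\xi^2+\dot\xi^2+\eta^2$, we find
$$\dot Q=m\dot\xi^2-\kappa\xi^2+a\eta^2+O(V)(\xi^2+\dot\xi^2)\ge C^{-1}X^2.$$

Since $Q(0)=0$, we have $Q>0$ for $t>0$. Hence $\xi$ cannot vanish again, and it stays positive.

By (6), $\int_0^1b^2\,dt\le C$. Thus (9) gives $|p(t)-m|\le C\|X\|_{L^2(0,1)}$ on $[0,1]$. As $|p|\le CX$, it follows that $\|X\|_{L^2(0,1)}\ge C^{-1}$, and so $Q(1)\ge C^{-1}$.

Because $Q\le CX^2$, we now obtain $Q(t)\ge C^{-1}e^{2\lambda t}$ for $t\ge1$ and a fixed $\lambda>0$. Finally,
$$Q\le\frac m2\frac{d}{dt}\xi^2+C\xi^2.$$
Integration over $[T-1,T]$ with an integrating factor gives (8). ∎

### C. Unipolar and bounded voltages

*Proof of (b) and (c).* Fix a small $\omega>0$. If $u$ has one sign, so does $\phi$, and $|\phi|$ decreases at a bounded rate while $|\phi|\le\phi_0+\omega$. If instead $|u|\le\mu/V$, that rate is at most $C+\mu/(NV)$. For small $V$, it is at most $2\mu/(NV)$ in both cases.

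Let $L=\omega NV/(4\mu)$ and $t\in[0,T]$. If $|\phi(t)|\ge\phi_0+\omega$, then $|\phi|\ge\phi_0+\omega/2$ on $[t,t+L]$. If $|\phi(t)|\le\phi_0-\omega$, then $|\phi|\le\phi_0-\omega/2$ on $[t-L,t]$. In either case, (6) yields
$$(\phi_0\omega/2-C\rho)L\le CV,$$
which is false for small $\rho$ and $\mu$. After a change of sign, we therefore have $|\phi-\phi_0|<\omega$ on $[0,T]$.

The coefficients of (7) are thus uniformly close to their equilibrium values $\kappa_0,a_0,b_0$ at $z_0$. Differentiation gives $u_\mathrm e'(z_0)=r(b_0^2-a_0\kappa_0)/b_0>0$. Consequently,
$$\Delta(\lambda)=(m\lambda^2+c\lambda+\kappa_0)(\tau\lambda+a_0)-b_0^2$$
has a root $\lambda_0>0$. The other two roots have positive product and negative sum, so their real parts are negative. With frozen coefficients, the Laplace transform of $\xi$ is $m(\tau\lambda+a_0)/\Delta(\lambda)$, whose residue at $\lambda_0$ is positive.

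Let $x_\mathrm u$ be the unstable coordinate, with eigenvector normalized by $\xi=1$. Let $x_\mathrm s$ be the stable part, measured in a quadratic norm in which it strictly decays. For small $\vartheta>0$, we have $\xi\ge x_\mathrm u/2$ on the cone $|x_\mathrm s|\le\vartheta x_\mathrm u$. The frozen field points strictly into this cone, and the frozen solution enters its interior at a fixed time.

These properties persist under uniformly small changes of the coefficients, and so does the bound $\dot x_\mathrm u\ge\lambda_0x_\mathrm u/2$ on the cone. Choosing $\omega$ and then $\rho$ small enough gives (8). ∎

### D. The optimal constant

For (d), large flux oscillations must be allowed. The next lemma shows that a triangular wave is extremal under the constraints on flux slope and mechanical impulse.

**Lemma 1.** *Let $F$ be continuous and convex on $[0,3]$, with $\int_0^{\sqrt3}F(x^2)\,dx=0$. There is a constant $C_F$ with the following property. If $s:\mathbb R\to[0,\sqrt3]$ is 1-Lipschitz and $|\int_I(s^2-1)|\le4/3$ for all bounded intervals $I$, then $\int_IF(s^2)\le C_F$ for all such $I$.*

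*Proof.* Adding a multiple of $x^2-1$ to $F(x^2)$ preserves the hypotheses and changes $\int_IF(s^2)$ by a bounded amount. We may thus assume that $F(x^2)$ has zero integral on both $[0,1]$ and $[1,\sqrt3]$.

Jensen's inequality gives $F(1)\le0$. By convexity, $F(x^2)/|x^2-1|$ is then nondecreasing as $x$ moves away from 1 on either side. On each side, write this quotient as $g(B(x))$, where
$$B(x)=\int_1^x(y^2-1)\,dy,\qquad B(0)=B(\sqrt3)=\tfrac23.$$
Each of the two functions $g$ is nondecreasing and bounded above on $(0,2/3]$, and has zero integral there.

The set $\{s=1\}$ contributes nothing positive to $\int_IF(s^2)$. At most two components of $\{s\ne1\}$ are cut by the ends of $I$, and each contributes at most $\frac43\sup g_+$.

On any other component, use the accumulated impulse $j=\int|s^2-1|$ as the variable. It ranges over $[0,\Omega]$ with $\Omega\le4/3$. The Lipschitz bound gives $B(s)\le\min(j,\Omega-j)$. The contribution of the component is therefore
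$$\int_0^\Omega g(B(s))\,dj\le2\int_0^{\Omega/2}g(j)\,dj\le0.\qquad∎$$

*Proof of (d).* Suppose that $|u|\le U:=\nu\Gamma(z_0)/V$. Put $s=|\phi|/\phi_0$ and $\theta=Ut/(N\phi_0)$. While $s\le\sqrt3$, equation (2) gives $|ds/d\theta|\le1+CV$. In the time $\theta$, inequality (6) reads
$$\Big|\int_I(s^2-1)\,d\theta\Big|\le\tfrac43\nu(1+C\rho)+C\rho|I|.\tag{10}$$

If $s=0$ at some instant, the left side is at least $4/3-CV$ on the interval of radius 1 around it. If $s\ge\sqrt3$, the same holds with radius $\sqrt3-1$. Both contradict (10) for small $\rho$. We may therefore assume that $0<\phi<\sqrt3\phi_0$ on $[-1/2,T+1/2]$.

For each $F$ as in Lemma 1 and each $\omega>0$, we claim that
$$\int_IF(s^2)\,dt\le CV+\omega|I|\qquad(I\subset[0,T])\tag{11}$$
once $\rho$ and $V$ are small. On intervals of $\theta$-length at most $(C_F+1)/\omega$, the $\theta$-integral is at most $C_F+1$. Otherwise, translating time and letting $\rho,V\to0$, the Arzelà–Ascoli theorem would give a counterexample to Lemma 1. Subdividing $I$ proves the claim.

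Set $\bar b=\frac{\sqrt3}2k_{\mathcal R}\phi_0$ and $\bar a=\mathcal R(z_0,\sqrt3\phi_0)$. Condition (5) says that $k_\mathrm s\bar a<\bar b^2$. We apply (11) to
$$F_1(x^2)=\bar b-k_{\mathcal R}\phi_0x,\qquad F_2(x^2)=\frac{h'(\phi_0x)+G(z_0)}{\bar a}-\frac{2x}{\sqrt3}.$$
Both have zero integral over $0\le x\le\sqrt3$, and $F_1$ is convex. For $F_2$, use the expansion
$$h'(\phi)=\mathcal R_{c0}\sum_{n\ge0}(n+1)(\phi/\phi_\mathrm{sat})^n.$$
The terms with $n\ge2$ are convex in $x^2$. The total coefficient of $x$ in $F_2$ is negative, since $\bar a\ge\mathcal R_{c0}$ and $\sqrt3\phi_0<\phi_\mathrm{sat}$. Hence $F_2$ is convex as well. Absorbing $G(z)-G(z_0)=O(\rho)$, we obtain
$$\int_I(b-\bar b)\,dt\ge-CV-2\omega|I|,\qquad\int_I\Big(\frac b{\bar b}-\frac a{\bar a}\Big)dt\ge-CV-2\omega|I|.\tag{12}$$

By the damping assumption, $m\lambda^2+c\lambda+k_\mathrm s=m(\lambda+\lambda_1)(\lambda+\lambda_2)$ with $\lambda_1,\lambda_2>0$. With $\zeta=\dot\xi+\lambda_1\xi$, system (7) becomes
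$$\dot\xi=-\lambda_1\xi+\zeta,\qquad\dot\zeta=-\lambda_2\zeta+b\eta/m,\qquad\tau\dot\eta=-a\eta+b\xi.\tag{13}$$
Its coefficients are bounded and the off-diagonal ones are nonnegative, so it preserves the componentwise order. Choose constants
$$\eta_0\in(k_\mathrm s/\bar b,\ \bar b/\bar a),\qquad\zeta_0\in(\lambda_1,\ \bar b\eta_0/(m\lambda_2)),$$
and put $f_1=b\eta_0/m-\lambda_2\zeta_0$ and $f_2=(b-a\eta_0)/\tau$. Observe that
$$\tau f_2=(1-\bar a\eta_0/\bar b)\,b+\bar a\eta_0\,(b/\bar b-a/\bar a).$$
For small $\omega$, (12) therefore gives a fixed $f_0>0$ such that $\int_I(f_i-f_0)\,dt\ge-CV$ for $i=1,2$.

The functions
$$P_i(t)=\min_{0\le t'\le t}\int_{t'}^t(f_i-f_0)$$
take values in $[-CV,0]$ and satisfy $\dot P_i\le f_i-f_0$ almost everywhere. Substitution shows that
$$e^{\lambda t}\,(1,\ \zeta_0+P_1,\ \eta_0+P_2)$$
is a subsolution of (13) for a small fixed $\lambda>0$ and all small $V$.

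The actual solution starts at $(0,1,0)$. Hence $\zeta\ge e^{-\lambda_2t}$, and $\xi\ge t/C$ on $[0,1]$. By (12), also $\eta(1)\ge C^{-1}\int_{1/2}^1b\,dt\ge C^{-1}$. Comparison from time 1 with a multiple of the subsolution gives (8). ∎

### E. Discussion

Theorem 1 separates two causes of snapping. Negative stiffness at constant flux cannot be overcome by any voltage. Ordinary pull-in requires a bipolar supply of sufficient size, and the next section shows that such a supply is enough.

These limits concern the speed of travel through $J$. They do not exclude a calibrated signal that crosses $J$ quickly and brakes just before the stop.

## IV. Analysis under hybrid dynamics

We now include the stops and assume that
$$\phi_\mathrm e'(z)<0\qquad\text{on }[z_1,z_2].\tag{14}$$
A *pulse train* is a voltage $u=(-1)^nU$ on $[t_n,t_{n+1})$, where $t_0=0$ and $t_n\to\infty$. Its widths $T_n=t_{n+1}-t_n$ and areas $A_n=UT_n$ must satisfy
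$$0<A_n\le\bar A,\qquad|A_{n+1}-A_n|\le\sigma T_n,\qquad0<\sigma\le\varepsilon:=1/U.$$
Let $A(t)$ be the piecewise linear function with $A(t_n)=A_n$, so that $|\dot A|\le\sigma$. In this section, constants are independent of $U$ and $\sigma$.

**Theorem 2.** *Assume (14). There is a constant $A_\mathrm c$ and, for all large $U$, a continuous nonincreasing function $Z_U$ that equals $z_2$ near zero and $z_1$ on $[A_\mathrm c,\infty)$, with the following property. Given $\bar A$ and a bound on the initial state, there are $C,\lambda>0$ such that, for large $U$, every motion under every pulse train satisfies*
$$|v(t)|+|z(t)-Z_U(A(t))|\le C\,(U^{-1}+e^{-\lambda t}).\tag{15}$$
*The exponential term can be omitted if the motion starts from rest and $A_0\le1/U$.*

**Theorem 3.** *Assume (14), and fix $\bar A>A_\mathrm c$ and $u_\mathrm h>u_\mathrm e(z_1)$. Starting from rest, apply alternating pulses $\pm U$ of widths*
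$$T_n=\frac\sigma U\Big(1+\frac\sigma U\Big)^n,\qquad0<\sigma\le1/U,\tag{16}$$
*for as long as $UT_n\le\bar A$. Then hold a constant voltage of modulus $u_\mathrm h$ with the sign of the last pulse. For large $U$, every resulting motion has the following properties, even with one kick of size at most $\sigma$.*

*(a) At all times $|v|\le C/U$, and the armature rests at $z_1$ from time $\bar A/\sigma$ onward.*

*(b) If $\sigma=U^{-2}$, then for every closed interval $J\subset(z_1,z_2)$,*
$$\sup\{|v(t)|:z(t)\in J\}\le\frac{\max_J\Gamma+o(1)}U\qquad(U\to\infty).$$

*For any compact set of standard devices satisfying the assumptions of Section II, the same $\bar A$, $u_\mathrm h$, $C$, and threshold on $U$ can be used in (a).*

### A. Flux under a pulse train

First freeze the gap reluctance at some $G_0\in[G(z_1),G(z_2)]$, and put $H(\phi)=\varepsilon r[h(\phi)+G_0\phi]$. All estimates below are uniform in $G_0$. A positive pulse of area $A$ takes the frozen flux from $-y$ to $y$ exactly when
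$$A=N\int_{-y}^y\frac{d\phi}{1-H(\phi)}=2N\int_0^y\frac{d\phi}{1-H(\phi)^2}.$$
The last integral diverges as $H(y)\uparrow1$. It therefore defines $y(A)$ for all $A>0$, with $0<y'\le1/(2N)$.

During this pulse, the mean square flux is $W(A)$ and the time integral of the flux is $\varepsilon M(A)$, where
$$W(A)=\frac1A\int_0^Ay^2\,dA',\qquad M(A)=\int_0^Ay\,H(y)\,dA'.$$
Both functions are Lipschitz on $(0,\bar A]$, uniformly in $U$. Moreover, $W$ is increasing and $W\le y^2\le(A/2N)^2$.

As $U\to\infty$, $H\to0$ locally uniformly, so $y\to y_\infty=\min(A/2N,\phi_\mathrm{sat})$. In the time $\theta=Ut/N$, the flux during the pulse converges uniformly to
$$\min(\theta-y_\infty,\ \phi_\mathrm{sat}),\qquad0\le\theta\le A/N.\tag{17}$$
The mean square of this profile tends to $\phi_\mathrm{sat}^2>w(z_1)$ as $A\to\infty$. We fix $A_\mathrm c$ so that $W(A_\mathrm c)$ exceeds $w(z_1)$ by a fixed margin for all large $U$.

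On the $n$th pulse of a train, let $\hat\phi$ be $(-1)^n$ times the frozen solution from $-y(A_n)$ to $y(A_n)$. This reference is bounded, and its jump at $t_{n+1}$ is at most $C\sigma T_n$.

**Lemma 2.** *Under a pulse train, $\phi$ and $v$ are bounded independently of $U$. With $\alpha_0=rh_0/N$, the error $\psi=\phi-\hat\phi$ satisfies, for $t'\le t$,*
$$|\psi(t)|\le|\psi(t')|e^{-\alpha_0(t-t')}+C\sigma+C\varepsilon\sup_{[t',t]}\big(|G(z)-G_0|+|v|\big).\tag{18}$$

*Proof.* Between switchings,
$$\dot\psi=-\alpha(t)\psi-\beta(t)\hat\phi,\qquad\alpha\ge\alpha_0,\qquad\beta=\frac rN\,(G(z)-G_0).$$
The jumps contribute at most $C\sigma$ in total, because
$$\sum_{t_{n+1}\le t}T_ne^{-\alpha_0(t-t_{n+1})}\le C.$$
Thus $\psi$ and $\phi$ are bounded. So is $v$, since $c>0$ and the stops never increase the speed.

On the $n$th pulse, define
$$\Psi(t)=\int_{t_n}^t\hat\phi-\tfrac12(-1)^n\varepsilon M(A_n).$$
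Then $|\Psi|\le C\varepsilon$, and its jump at $t_{n+1}$ is at most $C\varepsilon\sigma T_n$. Between switchings, the function $\chi=\psi+\beta\Psi$ satisfies
$$\dot\chi=-\alpha(\chi-\beta\Psi)+\dot\beta\Psi.$$
Let $X=(|\chi|-\sup_{[t',t]}|\beta\Psi|)_+$. Then $X(t')\le|\psi(t')|$, the jumps of $X$ are at most $C\sigma T_n$, and
$$\dot X\le-\alpha_0X+C\varepsilon|v|.$$
Integration gives (18). No upper bound on $\alpha$ was used, so the estimate remains valid in deep saturation. ∎

On the $n$th pulse, put $P(t)=\int_{t_n}^t[\hat\phi^2-W(A_n)]$. This function vanishes at every switching and is therefore continuous. Writing $W(t)=W(A(t))$, we have
$$\phi^2=W+\dot P+f,\qquad|P|\le C\varepsilon,\quad|\dot W|\le C\sigma,\quad|f|\le C(\sigma+|\psi|).\tag{19}$$

### B. Motion with impacts

Each flux reversal briefly releases an armature that is pressed against the stop. We must show that the resulting bounces do not build up.

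*Proof of Theorem 2.* Take $G_0=G(z_1)$. Let $Z$ be the inverse of $w$, extended by $z_2$ below $w(z_2)$ and by $z_1$ above $w(z_1)$. By (14), $Z$ is Lipschitz. Set $Z_U(A)=Z(W(A))$ and
$$z^*=Z(W(t)),\qquad x=z-z^*,\qquad D=|W-w(z^*)|.$$
Note that $D>0$ only if $z^*$ is at a stop, in which case $z^*$ is locally constant. The potential
$$\Pi(z,t)=\int_{z^*}^z\gamma(z')\,[W(t)-w(z')]\,dz'$$
satisfies
$$\Pi\asymp x\,\Pi_z\asymp D|x|+x^2,\qquad|\Pi_t|\le C\varepsilon|x|,$$
where $\asymp$ denotes two-sided bounds by positive constants.

Let $\ell$ be the affine function with $\ell(z_1)=1$ and $\ell(z_2)=-1$. Choose a constant $q_0=C\varepsilon$ with $q_0\ge\sup|\gamma P|$, and define
$$q=\gamma(z)P+q_0\,\ell(z^*),\qquad p=mv+q.$$
If $D>0$, then $q\Pi_z\ge0$ by the choice of $\ell$. If $D=0$, then $|\Pi_z|\le C|x|$. In both cases,
$$-q\,\Pi_z\le C\varepsilon|x|.\tag{20}$$
Equations (4) and (19) give
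$$dp=\big[-(c/m)p-\Pi_z+O(\varepsilon+|f|)\big]dt+d\Lambda.$$

For a small fixed $\vartheta>0$, consider
$$E=\frac{p^2}{2m}+\Pi+\vartheta px\ \asymp\ p^2+x^2+D|x|.$$
We differentiate using $d(p^2)=(p^++p^-)\,dp$. The terms of $dE$ that do not contain the reaction have density
$$-\Big(\frac c{m^2}-\frac\vartheta m\Big)p^2-\vartheta x\Pi_z-\frac{\vartheta c}mxp-\frac{q\Pi_z}m+O(\varepsilon+|f|)(|p|+|x|).$$
By (20) and Young's inequality, this is at most $-C^{-1}E+C(\varepsilon^2+f^2)$.

The reaction contributes
$$\Big(\frac{v^++v^-}2+\frac qm+\vartheta x\Big)d\Lambda.$$
At $z_1$ we have $d\Lambda\ge0$, $x\le0$, and $v^++v^-\le-(1-\bar e)|v^-|$. At $z_2$ all signs are reversed. Thus the contribution can be positive only when
$$\tfrac12(1-\bar e)|v^-|+\vartheta|x|\le2q_0/m.$$
In that event $x$ and $v^\pm$ are $O(\varepsilon)$. Also $D|x|=0$, because $D>0$ at a contact time forces $|x|\in\{0,z_2-z_1\}$. Hence $E^\pm<C_1\varepsilon^2$ for a fixed $C_1$.

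The reaction therefore never increases $\tilde E=(E-C_1\varepsilon^2)_+$. As measures,
$$d\tilde E\le\big[-C^{-1}\tilde E+C(\varepsilon^2+f^2)\big]dt.$$
Lemma 2 gives $|f|\le C(\varepsilon+|\psi(0)|e^{-\alpha_0t})$. Consequently, for some $\lambda>0$,
$$E(t)\le C\varepsilon^2+C\big(E(0)+\psi(0)^2\big)e^{-2\lambda t}.\tag{21}$$
This proves (15). From rest with $A_0\le\varepsilon$, we have $\psi(0)=O(\varepsilon)$, $z^*(0)=z_2$, and $E(0)=O(\varepsilon^2)$. The exponential term is then absorbed. ∎

### C. Soft landing

*Proof of Theorem 3(a).* The widths (16) give $A_n=\sigma(1+t_n)$. They form a pulse train once extended by pulses of constant width. Thus (21) gives $E\le C\varepsilon^2$ up to the end $t_\mathrm h$ of the last pulse. A kick replaces $E$ by at most $C(E+\sigma^2)$, and the estimate restarts from there.

The last area exceeds $A_\mathrm c$ for large $U$. At $t_\mathrm h$ we therefore have $z^*=z_1$ and $D\ge C^{-1}$, so
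$$z-z_1=O(\varepsilon^2),\qquad v=O(\varepsilon).$$
By symmetry, take the last pulse positive. Since $y^2\ge W$ and $\psi=O(\varepsilon)$, the flux exceeds $\phi_\mathrm e(z_1)$ by a fixed margin. Since $u_\mathrm h>u_\mathrm e(z_1)$, equation (2) preserves a possibly smaller margin while $z$ stays near $z_1$. The acceleration in flight is then $-g(t)$, with $C^{-1}\le g\le C$ for small $v$.

On $[t_\mathrm h,t_\mathrm h+\sqrt\varepsilon]$ we have $g=g_0(1+o(1))$, where $g_0=g(t_\mathrm h)$. Indeed, $z$ and $v$ change by $o(1)$. So does $\phi$, which is bounded and now has a bounded rate outside each neighborhood of saturation.

We use a Lyapunov function familiar from the bouncing ball (compare [11]):
$$Y=\sqrt{v^2+2g_0(z-z_1)}+\tfrac12(1-\bar e)\,v\ \ge\ |v|/2.$$
It starts at $O(\varepsilon)$ and does not increase at impacts. A kick adds at most $2\sigma$. In flight,
$$\dot Y\le|g-g_0|-\tfrac12(1-\bar e)g\le-C^{-1}.$$
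Impacts are isolated while $Y>0$. Hence $Y$ reaches zero within time $O(\varepsilon)$, with speed $O(\varepsilon)$ throughout. The same argument, restarted at any later instant, shows that the armature remains at rest. Since $t_\mathrm h\le\bar A/\sigma-1+\bar A\varepsilon$, this proves (a).

All bounds, margins, and limits used so far are uniform over compact sets of admissible parameters in (3). This proves the last assertion of the theorem. ∎

*Proof of Theorem 3(b).* Take any sequence $U\to\infty$ of motions and instants at which $z=z_U\in J$. Translate these instants to zero, and pass to subsequences as needed, so that $z_U\to z_0$. By (a), the window $|t|\le\varepsilon^{-1/2}$ lies within the sweep and contains no contact.

Repeat the construction of Section IV-A with $G_0=G(z_U)$. On this window, $G(z)-G_0=O(\sqrt\varepsilon)$. Thus (18), with $t'=-\varepsilon^{-1/2}$, gives $\psi=o(\varepsilon)$ on bounded time intervals. There, (19) becomes
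$$\phi^2=W_U+\dot P+o(\varepsilon)$$
with a constant $W_U$.

Put $\hat x=(z-z_U)/\varepsilon$ and $\hat p=(mv+\gamma P)/\varepsilon$. The estimate $E\le C\varepsilon^2$ and the rate $\dot z^*=O(\varepsilon^2)$ bound $\hat x$, $\dot{\hat x}$, and $\hat p$ on every fixed interval. For large $U$, the bound does not depend on the interval. Apart from a possible jump of size $o(1)$ due to the kick,
$$\dot{\hat p}=-c\dot{\hat x}+\gamma(z)\frac{w(z)-W_U}\varepsilon+o(1).$$
Integration over $[0,1]$ shows that $(w(z_U)-W_U)/\varepsilon$ is bounded. Hence $\hat x$ and $\hat p$ converge locally uniformly along a subsequence.

The pulse areas also converge, and the limiting profile (17) has mean square $w(z_0)$. On each pulse, $P/\varepsilon$ approaches a fixed profile in the time $\theta$. It therefore converges weakly to the mean $\bar P$ of that profile. The limits satisfy
$$m\dot{\hat x}=\hat p-\gamma(z_0)\bar P,\qquad m\ddot{\hat x}+c\dot{\hat x}+\kappa(z_0)\hat x=\text{const}.$$
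Since $c,\kappa>0$, a solution bounded on all of $\mathbb R$ is constant. It follows that
$$Uv(0)=-\frac{\gamma(z_0)}m\Big(\frac{P(0)}\varepsilon-\bar P\Big)+o(1).$$

The square of (17), extended periodically, is even about its zero. Within a period, it is below $w(z_0)$ exactly at distances less than $\phi_\mathrm e=\phi_\mathrm e(z_0)$ from that zero. The limiting profile of $P/\varepsilon-\bar P$ is therefore odd about the zero, with amplitude
$$N\int_0^{\phi_\mathrm e}(\phi_\mathrm e^2-\theta^2)\,d\theta=\tfrac23N\phi_\mathrm e^3.$$
Since $\gamma\phi_\mathrm e^2=S$, we conclude that $\limsup U|v(0)|\le\Gamma(z_0)$. ∎

### D. Discussion

In Theorem 2, the same curve $Z_U$ is followed whether the pulse area increases or decreases. The switching loop of [1] thus collapses, up to $O(1/U)$, to a continuous curve covering the whole stroke. A constant area holds any chosen position, and reversing the sweep opens the device slowly. The need for feedback found in [1] under constant voltage disappears once a small ripple is accepted.

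The upper and lower bounds can now be compared. Let $V_J(U)$ be the infimum of the speeds $V$ for which some voltage with $|u|\le U$ is $(V,U^{-2})$-gentle on $J$.

**Corollary 1.** *Assume (14) and $u_\mathrm e'(z_0)>0$. Then $V_J(U)\asymp1/U$ for large $U$. Under the additional hypotheses of Theorem 1(d),*
$$\Gamma(z_0)\le\liminf_{U\to\infty}UV_J(U)\le\limsup_{U\to\infty}UV_J(U)\le\max_J\Gamma.$$
*In particular, both limits tend to $\Gamma(z_0)$ as $J$ shrinks to $z_0$.*

*Proof.* The upper bounds follow from Theorem 3. For $V$ proportional to $1/U$, we eventually have $e^{-\mu/V}\le U^{-2}$, so Theorem 1 applies. Part (c) excludes $V=\mu/(2U)$. Part (d) excludes $V=\nu^2\Gamma(z_0)/U$ for every $\nu\in(0,1)$. Smaller speeds are then excluded as well. ∎

As an illustration, take the basic model with the representative parameters of [1, Table I]. Condition (5) reduces to
$$z_0<\frac35z_\mathrm s-\frac{2(\mathcal R_{c0}+\mathcal R_{g0})}{5k_{\mathcal R}}=8.7\text{ mm},$$
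while $z_\mathrm b=9.75$ mm, so it holds on most of the unstable range. At a gap of 5 mm, $u_\mathrm e\approx36$ V and $\Gamma\approx3.3$ V·m/s. The leading term $\Gamma/U$ is then about 1.1 cm/s for a 300 V supply.

## V. Conclusions

In the model studied here, the slope of the equilibrium flux decides whether a device can be switched slowly and robustly without feedback. If the slope is negative throughout the stroke, one explicit square-wave sweep does so without calibration, despite saturation and bouncing. If it is positive somewhere, no voltage does. The borderline case of a nonpositive slope that vanishes somewhere is not decided. Past pull-in, the least travel speed is inversely proportional to the available voltage.

The guarantees are asymptotic. They require a bipolar supply well above the static switching voltage, and the closing time grows as the speed falls. Optimality of the constant $\Gamma$ is proved only for the standard models with at least critical damping and under (5), whereas the order $1/U$ holds for any positive damping. Magnetic hysteresis, core losses, and dry friction have not been modeled, and no experiments are reported. Their effect at high switching frequency remains to be studied.
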